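# Local Minimax Adaptation for Minimizer and Minimum of Convex Functions with Interactions: A Dichotomy and an Attainable Benchmark

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex function on $[0,1]^s$ is observed in white noise. It is a sum of terms, each depending on a known block of coordinates. We prove that one procedure can attain the local minimax benchmark for the minimizer, or for the minimum, at every such function up to a constant if and only if the blocks are pairwise disjoint. The same condition decides whether a pointwise optimal honest confidence set exists. If two blocks overlap, there are families of smooth functions on which the benchmark for the minimizer is polynomially small in the noise level, yet no estimator is uniformly consistent. For every block structure we then give a geometric benchmark that is attainable, with no logarithmic loss in the noise level. Up to constants, it is the largest local minimax benchmark among functions with comparable sublevel sets. The constants are polynomial in $s$ when the block size is bounded.

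## 1. Introduction

Locating the extremum of a regression function is a classical problem (Kiefer and Wolfowitz, 1952; Belitser et al., 2012). Under convexity it can be studied one function at a time. The local minimax framework of Cai and Low (2015) measures the difficulty at $f$ by the hardest two-point problem containing $f$. Cai, Chen and Zhu (2023) showed that a single procedure attains this benchmark at every univariate convex function. Chen (n.d.) studied additive convex functions of $s$ variables and found that adaptation for the minimizer costs a factor of order $s^{2/3}$. That paper calls for a better local measure of difficulty and asks what happens beyond additivity.

This paper addresses both questions for every pattern of interactions. We observe
$$dY(x)=f(x)\,dx+\varepsilon\,dW(x),\qquad x\in D=[0,1]^s,\tag{1.1}$$
where $W$ is a Brownian sheet and $\varepsilon>0$ is known.

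An *interaction structure* $\mathcal H$ is a known family of nonempty subsets of $\{1,\dots,s\}$, called *blocks*. The blocks cover all coordinates, and none contains another. Let $k$ be the largest block size, and put
$$V=\Big\{\sum_{e\in\mathcal H}f_e(x_e): f_e\in L_2([0,1]^e)\Big\}.$$
Let $\mathcal F_{\mathcal H}$ be the class of continuous convex functions in $V$ with a unique minimizer. Let $\mathcal F^+_{\mathcal H}$ be the subclass in which each $f_e$ can be chosen continuous and convex. The two classes can differ (Griewank and Toint, 1984). **Throughout, $\mathcal F$ is either class, and $0<\alpha\le0.2$.** Singleton blocks give the additive model, and a single block gives unrestricted convex functions.

Write $Z(f)$ for the minimizer and $M(f)$ for the minimum. To treat both together, put $T_z=Z$ and $T_m=M$, and let $\bullet$ stand for $z$ or $m$.

### 1.1. Benchmarks and the Dichotomy

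The benchmark for estimation is
$$R_\bullet(\varepsilon;f)=\sup_{g\in\mathcal F}\ \inf_{\hat T}\ \max_{h\in\{f,g\}}\mathbb E_h\|\hat T-T_\bullet(h)\|^2.\tag{1.2}$$
A confidence set for $T_\bullet$ is *honest* if its coverage is at least $1-\alpha$ on all of $\mathcal F$. The benchmark for inference is
$$L_{\bullet,\alpha}(\varepsilon;f)=\inf_{CI\text{ honest}}\mathbb E_f\operatorname{diam}(CI)^2.\tag{1.3}$$
This is the largest lower bound that holds at $f$ for all honest sets. If it cannot be attained adaptively, no pointwise lower bound can.

**Theorem 1.1 (Dichotomy).** *Fix $\varepsilon>0$ and $\bullet\in\{z,m\}$. The following are equivalent.*

1. *The blocks of $\mathcal H$ are pairwise disjoint.*
2. *Some estimator and some $C<\infty$ satisfy $\mathbb E_f\|\hat T-T_\bullet(f)\|^2\le C R_\bullet(\varepsilon;f)$ for all $f\in\mathcal F$.*
3. *Some honest set and some $C<\infty$ satisfy $\mathbb E_f\operatorname{diam}(CI)^2\le C L_{\bullet,\alpha}(\varepsilon;f)$ for all $f\in\mathcal F$.*

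*When they hold, $C$ can be chosen to depend only on $s$ and $\alpha$.*

In three variables, adaptation is therefore possible for $f_1(x_1)+f_2(x_2)+f_3(x_3)$ and for unrestricted convex functions. It is impossible for the intermediate model $f_{12}(x_1,x_2)+f_{23}(x_2,x_3)$. The price of adaptation, which is $s^{2/3}$ in the additive model, becomes infinite after one overlap.

### 1.2. Local Characterization and Adaptive Procedures

Overlapping models need a different benchmark. Ours modifies the water-filling construction of Cai, Chen and Zhu: the size of a sublevel set is measured by its smallest projection onto a block, which we call its *shadow*.

We construct estimators and honest confidence sets that attain this benchmark for every $\mathcal H$ and every $f\in\mathcal F$ (Theorem 3.2). Up to constants, it equals the supremum of (1.2), and of (1.3), over functions whose sublevel sets are comparable to those of $f$ (Corollary 3.1). The resulting rates depend on the blocks rather than on the ambient dimension.

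### 1.3. Related Literature

Two-point moduli of continuity go back to Donoho and Liu (1991). Their local versions are used for convex regression by Cai, Low and Xia (2013) and Cai and Low (2015). The closest positive results are those of Cai, Chen and Zhu (2023) and Chen (n.d.). From them we take water-filling, Gaussian sample splitting, and the use of marginals of $Y$.

Akhavan et al. (2022) obtain worst-case rates for smooth, strongly convex functions of several variables. Interaction models for estimating the whole function are studied by Stone (1994) and Lin (2000). Shrinking a convex region by noisy function values is familiar in optimization (Nemirovski and Yudin, 1983; Agarwal et al., 2013), where the design is chosen sequentially.

The closest negative result is due to Compton and Valiant (2025). They show that two-point rates for the center of a symmetric unimodal density are unattainable, because undetectable fine structure makes those rates too small. We use the same principle, together with the classical mixture over random signs (Ingster and Suslina, 2003). Here the fine structure sits in one block, far from the minimizer, and restricts the perturbations available in another block.

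### 1.4. Organization of the Paper

Section 2 states the nonadaptivity result. Section 3 introduces the shadow benchmark and the adaptive procedures. Section 4 treats regression with uniform random design, Section 5 discusses limitations, and Section 6 contains the proofs.

### 1.5. Notation

The norm $\|\cdot\|$ is Euclidean or $L_2$, and $\Phi$ is the standard normal distribution function. For a set $P$, we write $|P|$ for its volume, $\pi_eP$ for its projection onto the coordinates in $e$, and $\operatorname{av}_P f$ for the average of $f$ over it. Sums and differences of sets are Minkowski sums and differences, so $P-P=\{x-y:x,y\in P\}$. A convex body is compact with nonempty interior. Procedures may be randomized.

## 2. Local Minimax Rates and Nonadaptivity

### 2.1. Local Modulus of Continuity

Define
$$\omega_\bullet(\varepsilon;f)=\sup\{\|T_\bullet(g)-T_\bullet(f)\|^2:g\in\mathcal F,\ \|g-f\|\le\varepsilon\}.$$
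The following bounds are standard.

**Proposition 2.1.** *For $f\in\mathcal F$,*
$$\tfrac1{16}\omega_\bullet(\varepsilon;f)\le R_\bullet(\varepsilon;f)\le\sup_{\lambda>0}\omega_\bullet(\lambda\varepsilon;f)\Phi(-\lambda/2),\qquad L_{\bullet,\alpha}(\varepsilon;f)\ge\tfrac15\omega_\bullet(\varepsilon;f).$$

### 2.2. Nonadaptivity under Overlap

**Theorem 2.1 (Overlapping Blocks).** *Suppose two distinct blocks intersect, and fix an integer $\ell\ge0$. There are $\gamma=\gamma(s,\ell)>0$ and an absolute constant $c>0$ with the following property.*

*For every sufficiently small $\varepsilon$, there is a finite set $S_\varepsilon\subset\mathcal F^+_{\mathcal H}$ of $C^\infty$ functions whose partial derivatives of order at most $\ell$ are bounded by one, and there are numbers $\mu_z=1$ and $\mu_m>0$, such that for $\bullet\in\{z,m\}$:*

(a) *Every $f\in S_\varepsilon$ satisfies*
$$\max\{\omega_\bullet(\varepsilon^{1-\gamma};f),\ R_\bullet(\varepsilon;f),\ L_{\bullet,\alpha}(\varepsilon;f)\}\le\varepsilon^\gamma\mu_\bullet.$$

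(b) *Every estimator and every honest confidence set satisfy*
$$\max_{f\in S_\varepsilon}\mathbb E_f\|\hat T-T_\bullet(f)\|^2\ge c\mu_\bullet,\qquad \max_{f\in S_\varepsilon}\mathbb E_f\operatorname{diam}(CI)^2\ge c\mu_\bullet.$$

For the minimizer, the benchmarks tend to zero polynomially while the actual risk stays bounded below. The gap persists even when the modulus is evaluated at a polynomially larger noise level.

The mechanism is as follows. A function of a shared coordinate can be moved between two blocks without changing their sum, so one block can supply curvature to the other. That curvature permits small local perturbations which move the minimizer.

We multiply the first block by a rapidly oscillating factor that vanishes on a substantial set. On that set it supplies no curvature, and convexity rules out the local perturbations. A test tailored to $f$ knows this set and can exploit it. A procedure that must work for all $f$ cannot find it.

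## 3. Local Characterization and Adaptive Optimal Procedures

### 3.1. Projected Averages

For a convex body $P\subset D$, define its shadow by
$$\operatorname{sh}(P)=\min_{e\in\mathcal H}|\pi_eP|.$$
Let $H_P$ be the orthogonal projection of $\mathbb 1_P/|P|$ onto $V$.

**Proposition 3.1.** *For $f\in V$, we have $\int H_Pf=\operatorname{av}_Pf$. Moreover, $\|H_P\|^2\le s^{2k}/\operatorname{sh}(P)$.*

Thus $\int H_P\,dY$ estimates the average over $P$ with a variance governed by the shadow, which can be much larger than the volume.

### 3.2. The Shadow Benchmark and Lower Bounds

Let $K_t(f)=\{x\in D:f(x)\le M(f)+t\}$. Convexity gives
$$K_{\lambda t}(f)-Z(f)\subset\lambda\,(K_t(f)-Z(f)),\qquad\lambda\ge1.\tag{3.1}$$
Hence $t^2\operatorname{sh}(K_t(f))$ increases continuously and strictly from $0$ to $\infty$. Define $\rho_m=\rho_m(\varepsilon;f)$ and $\rho_z=\rho_z(\varepsilon;f)$ by
$$\rho_m^2\operatorname{sh}(K_{\rho_m}(f))=\varepsilon^2,\qquad \rho_z=\operatorname{diam}K_{\rho_m}(f).$$
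Monotonicity of the shadow and (3.1) give
$$\rho_\bullet(\varepsilon;f)\le\rho_\bullet(\lambda\varepsilon;f)\le\lambda\rho_\bullet(\varepsilon;f),\qquad\lambda\ge1.\tag{3.2}$$

Join two coordinates when they share a block. For a connected component $G$ of this graph, let $f_G$ be the integral of $f$ over the coordinates outside $G$. Then $f=\sum_Gf_G$ up to a constant, and $Z(f)=(Z(f_G))_G$. The *shadow benchmarks* are
$$\beta_m(\varepsilon;f)=\rho_m(\varepsilon;f)^2,\qquad\beta_z(\varepsilon;f)=\sum_G\rho_z(\varepsilon;f_G)^2,$$
where each summand uses the blocks inside $G$. In the additive model, $\beta_z$ agrees with Chen's quantity $\beta(\mathbf f)$ up to absolute constants.

For example, suppose that the graph is connected and $f(x)-M(f)\asymp\sum_i|x_i-Z_i(f)|^{p_i}$. Put $h=\max_e\sum_{i\in e}1/p_i$. As $\varepsilon\to0$,
$$\rho_m\asymp\varepsilon^{2/(2+h)},\qquad \rho_z\asymp\rho_m^{1/\max_i p_i}.$$
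At a quadratic minimum these rates are $\varepsilon^{4/(4+k)}$ and $\varepsilon^{2/(4+k)}$.

Put $c_s=(3s)^{-5}$. The *growth class* $\mathcal S(f)$ consists of those $g\in\mathcal F$ that have the same minimizer $Z$ and the same minimum as $f$, and satisfy
$$Z+c_s(K_t(f)-Z)\subset K_t(g)\subset K_t(f)\qquad\text{for all }t>0.\tag{3.3}$$

**Theorem 3.1 (Lower Bounds).** *Let $f\in\mathcal F$ and $\varepsilon>0$.*

(a) *If the blocks are disjoint, then $\omega_\bullet(\varepsilon;f)\ge\beta_\bullet(\varepsilon;f)/(4s)$.*

(b) *For every $\mathcal H$, some $\tilde f\in\mathcal S(f)$ satisfies $\omega_\bullet(\varepsilon;\tilde f)\ge cs^{-13}\beta_\bullet(\varepsilon;f)$, where $c>0$ is absolute.*

### 3.3. Adaptive Procedures

Set
$$\theta=2^{-12}/s,\qquad N=(3/\theta)^s,\qquad\Gamma=(16s)^{3k},\qquad A^2=512\,\Gamma\log(16N/\alpha).$$

#### 3.3.1. Sample Splitting

Adding and subtracting $\varepsilon$ times an independent Brownian sheet turns $Y$ into two independent copies with noise level $\sqrt2\varepsilon$. Keep one, split the other, and continue. This produces independent processes $Y^{(j)}$, $j\ge1$, with drift $f$ and noise levels $2^{j/2}\varepsilon$.

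#### 3.3.2. Localization

A *state* is a pair $(P,\tau)$, where $P\subset D$ is a convex body and $\tau>0$. One *step* takes a state and a copy $Y^{(j)}$ and proceeds as follows.

1. Put $B=P-P$. Choose at most $N$ points $y_i\in P$ with $P\subset\bigcup_i(y_i+\theta B)$. A maximal $\theta$-separated set in the norm with unit ball $B$ will do, by comparison of volumes.
2. Let $S_i=(1-\theta)y_i+\theta P$, with centroid $c_i$. Compute $X_i=\int H_{S_i}\,dY^{(j)}$, and let $\hat\imath$ minimize $X_i$.
3. Form
$$Q=\operatorname{conv}\{c_i:X_i\le X_{\hat\imath}+\tau/4\},\qquad P'=P\cap\big(c_{\hat\imath}+16(Q-Q)\big).$$
If $P'$ has empty interior, replace it by $P$.
4. Return the state $(P',\tau/2)$ and the interval $[X_{\hat\imath}-\tau/4,\ X_{\hat\imath}+\tau/4]$.

Only countably many bodies can arise from $D$, so all nets may be fixed in advance.

#### 3.3.3. Stopping Rule

We use the noisiest copies first, in stages $j=\dots,3,2,1$. Put $\eta_j=2^jA\varepsilon$. Stage $j$ receives $(P_{j+1},\tau_{j+1})$ and is *active* if
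$$\tau_{j+1}\sqrt{\operatorname{sh}(P_{j+1})}>\eta_j.\tag{3.4}$$
An active stage performs one step with $Y^{(j)}$, producing a state $(P_j,\tau_j)$ and an interval $I_j$. An inactive stage keeps the state and sets $I_j=\mathbb R$.

The initial condition is $(P_j,\tau_j)=(D,\eta_j)$ for all large $j$. Section 6.6 shows that this almost surely determines a unique sequence.

#### 3.3.4. Estimation and Inference

For the minimum, set $CI_m=\bigcap_{j\ge l}I_j$, where $l\ge1$ is the least index for which this intersection is nonempty.

For the minimizer, integrate $Y$ over the coordinates outside a component $G$. This gives model (1.1) on $[0,1]^G$ with drift $f_G$. Run the procedure there with $\alpha/s$ in place of $\alpha$, and let $CI_z$ be the product over $G$ of the final bodies $P_1$.

In both cases the estimator $\hat T_\bullet$ is the centroid of $CI_\bullet$.

### 3.4. Statistical Optimality

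**Theorem 3.2 (Estimation and Inference).** *For every $\mathcal H$ and $\varepsilon>0$, the sets $CI_z$ and $CI_m$ are honest. For all $f\in\mathcal F$,*
$$\Big(\mathbb E_f\operatorname{diam}\big(CI_\bullet\cup\{T_\bullet(f)\}\big)^4\Big)^{1/2}\le C(16s)^{3k}s^2\log(1/\alpha)\,\beta_\bullet(\varepsilon;f),$$
*where $C$ is absolute. In particular, the right side bounds both $\mathbb E_f\|\hat T_\bullet-T_\bullet(f)\|^2$ and $\mathbb E_f\operatorname{diam}(CI_\bullet)^2$.*

**Corollary 3.1 (Local Characterization).** *For every $\mathcal H$, $f\in\mathcal F$ and $\varepsilon>0$,*
$$\beta_\bullet(\varepsilon;f)\asymp\sup_{g\in\mathcal S(f)}R_\bullet(\varepsilon;g)\asymp\sup_{g\in\mathcal S(f)}L_{\bullet,\alpha}(\varepsilon;g)\asymp\sup_{g\in\mathcal S(f)}\mathbb E_g\operatorname{diam}(CI_\bullet)^2.$$
*The constants depend only on $s,k,\alpha$, and are polynomial in $s$ for fixed $k$ and $\alpha$.*

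So one honest confidence set is minimax, up to constants, over every growth class at once. By Theorem 1.1, growth classes can be replaced by individual functions exactly when the blocks are disjoint.

## 4. Nonparametric Regression

Suppose that we observe
$$y_i=f(x_i)+z_i,\qquad i=1,\dots,n,\tag{4.1}$$
where the $x_i$ are uniform on $D$, the $z_i$ are standard normal, and all are independent. Let $\mathcal F^1=\{f\in\mathcal F:|f|\le1\}$. Define $\tilde R_z(n;f)$ as in (1.2), using model (4.1) and the class $\mathcal F^1$.

**Theorem 4.1 (Attainability).** *In model (4.1), there are estimators and confidence sets for which Theorem 3.2 holds on $\mathcal F^1$, with $\varepsilon=n^{-1/2}$ and a different absolute constant.*

**Theorem 4.2 (Nonadaptivity).** *Suppose two distinct blocks intersect. Take $\gamma$ and $S_\varepsilon$ from Theorem 2.1, with $\varepsilon=n^{-1/2}$. For large $n$ and an absolute $c>0$,*
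$$\max_{f\in S_\varepsilon}\tilde R_z(n;f)\le2n^{-\gamma/2},\qquad\inf_{\hat Z}\max_{f\in S_\varepsilon}\mathbb E_f\|\hat Z-Z(f)\|^2\ge c.$$

## 5. Discussion

Among interaction models, the two-point benchmark is attainable precisely when the function splits into functions of separate groups of variables. The shadow benchmark remains attainable in all of them.

The results have several limits. The hard functions in Theorem 2.1 depend on $\varepsilon$, are highly anisotropic, and are not uniformly strongly convex. The exponent $\gamma$ and the powers of $s$ are not optimized; for additive functions, Chen's estimator has an absolute constant where ours has a polynomial one. Our nets have size exponential in $s$, and we make no claim of computational efficiency. Adaptation to an unknown interaction structure is not treated.

## 6. Proof

### 6.1. Standard Facts

**(F1)** The space $L_2(D)$ is an orthogonal sum of subspaces indexed by $S\subset\{1,\dots,s\}$. The functions of $x_e$ form the sum of those with $S\subset e$ (Hoeffding, 1948). Hence $V$ is the sum over sets $S$ contained in some block.

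**(F2)** Let $P\subset\mathbb R^s$ be a convex body and $P(x_e)$ its section at a fixed value of $x_e$. Then $|\pi_eP|\,|P(x_e)|\le\binom{s}{|e|}|P|$ (Rogers and Shephard, 1958).

**(F3)** A convex body $K\subset\mathbb R^s$ with centroid $c$ satisfies $c-K\subset s(K-c)$ (see Schneider, 2014). Hence $K-K\subset(s+1)(K-c)$.

**(F4)** If finite convex functions on an open convex set converge to finite limits on a dense subset, they converge uniformly on compact subsets (Rockafellar, 1970, Theorem 10.8). By passing to almost everywhere convergent subsequences, $L_1$ convergence to a continuous function also implies locally uniform convergence.

### 6.2. Proof of Proposition 2.1

Let $\|f-g\|=\lambda\varepsilon$ and $\delta=\|T_\bullet(f)-T_\bullet(g)\|$. The minimax error of testing $f$ against $g$ is $\Phi(-\lambda/2)$. The two-point estimation risk therefore lies between $\delta^2\Phi(-\lambda/2)/4$ and $\delta^2\Phi(-\lambda/2)$. This gives the bounds on $R_\bullet$.

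If $\lambda\le1$, the total variation distance is at most $2\Phi(1/2)-1<0.4$. Under $f$, an honest set then contains both values with probability at least $1-2\alpha-0.4\ge1/5$. ∎

### 6.3. Proof of Theorem 2.1

In this proof $C$ may depend on $s,\ell,\alpha$, and $\nu$ is a large integer. Step 5 uses Theorem 3.2, whose proof does not depend on this section.

**Step 1: the functions.** Choose distinct intersecting blocks $e,e'$. Relabel so that $1\in e'\setminus e$ and $2\in e\cap e'$. Then $d=|e|\ge2$. Put
$$r=\nu^{-(s+10)},\qquad\sigma=\nu r^{d/2},\qquad J=\lceil\nu^2r^{-8}\sigma^{-4}\rceil.$$
Until Step 6 the noise level is $\sigma$. We use coordinates $\xi=(u,y,v,w)$ given by
$$u=2x_1-1,\quad y=\frac{2x_2-1}{r},\quad v=\Big(\frac{2x_i-1}{r}\Big)_{i\in e\setminus\{2\}},\quad w=(2x_i-1)_{i\notin e\cup\{1\}}.$$
Volumes and $L_2$ norms always refer to $x$.

Fix the following smooth functions, none depending on $\nu$.

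- $\psi$ is supported in $(-1,1)$, satisfies $|\psi''|\le1$, and equals $b(1-2y)$ on $[-\frac12,\frac12]$. Here $b\in(0,\frac18]$ is a small absolute constant.
- $\chi$ takes values in $[0,1]$, equals $0$ for $\|v\|\le\frac12$, and equals $1$ for $\|v\|\ge1$.
- $\Upsilon$ is convex on $[0,\infty)$, vanishes on $[0,\frac1{16}]$, and has derivative $1$ on $[\frac14,\infty)$.
- $\varphi$ is supported in $(0,1)$ and takes values in $[-1,1]$. It equals $1$ on an interval of length $\frac14$ and $-1$ on another.

Divide $[\frac12,1]$ into $J$ equal cells, and let $\varphi_l$ be $\varphi$ rescaled to cell $l$. For $a\in\{-1,1\}^J$, put
$$\phi_a(u)=\sqrt2\sin\Big(\frac\pi4\Big(1+\sum_la_l\varphi_l(u)\Big)\Big).$$
Then
$$\phi_a^2=1+\sum_la_l\sin(\pi\varphi_l/2).$$
Also $\phi_a=1$ for $u\le\frac12$, and the set $U_a=\{\phi_a=0\}$ has length at least $\frac18$.

For $\iota=\pm1$, let $q_\iota(y)=y^2+\iota\psi(y)$. With $\Lambda$ chosen in Step 2, define
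$$\begin{aligned}f_{\iota,a}={}&\Big[\phi_a(u)^2\{(u-y)^2+q_\iota(y)\}+\Lambda\Upsilon(u^2)\Big]\\&+\Big[\chi(v)^2q_{-\iota}(y)+\Lambda\Upsilon(\|v\|^2)\Big]+\|v\|^2+\|w\|^2.\end{aligned}\tag{6.1}$$
The first bracket is a function of $x_{e'}$, and the second is a function of $x_e$.

**Step 2: convexity.** Each bracket has the form $\phi(p)^2F(p,y)+\Lambda\Upsilon(\|p\|^2)$, with $F$ convex and $F_{yy}\ge1$. The derivatives of $F$ of orders $0,1,2$ are bounded by $Cr^{-2},Cr^{-1},C$. Those of $\phi$ are bounded by $C,CJ,CJ^2$.

Fix a direction $(\dot p,\dot y)$ and put $\Theta=2F_y\partial_{\dot p}\phi+\phi\,\partial_{\dot p}F_y$. The second derivative of $\phi^2F$ in this direction is
$$\phi^2F_{yy}\dot y^2+2\phi\dot y\,\Theta+\partial_{\dot p}^2(\phi^2F)\ \ge\ -\Theta^2+\partial_{\dot p}^2(\phi^2F)\ \ge\ -C_1J^2r^{-2}\|\dot p\|^2,$$
with $C_1=C_1(s)$. Take $\Lambda=C_1J^2r^{-2}$.

Where $\|p\|\ge\frac12$, the Hessian of $\Lambda\Upsilon(\|p\|^2)$ in $p$ is $2\Lambda I$, which compensates for this deficit. Where $\|p\|<\frac12$, the factor $\phi$ is constant and both terms are convex. Each bracket is thus convex.

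On the region $|u|\le\frac14$, $|y|\le\frac12$, $\|v\|\le\frac14$, we have
$$f_{\iota,a}=\iota b-b^2+Q_0(\xi-\xi^*),\qquad\xi^*=(\iota b,\iota b,0,0),\tag{6.2}$$
where
$$Q_0(\xi)=(u-y)^2+y^2+\|v\|^2+\|w\|^2\ge\|\xi\|^2/3.$$
So $f_{\iota,a}\in\mathcal F^+_{\mathcal H}$, and its minimizer and minimum do not depend on $a$. Changing $\iota$ changes the first coordinate of the minimizer by $b$ and the minimum by $2b$.

**Step 3: the sign $\iota$ cannot be detected.** Let $\bar f_\iota$ be the average of $f_{\iota,a}$ over $a$. Then
$$\bar f_1-\bar f_{-1}=2\psi(y)(1-\chi(v)^2),$$
whose norm is at most $Cr^{d/2}=C\sigma/\nu$.

Also $f_{\iota,a}-\bar f_\iota=\sum_la_lh_l$, where the $h_l$ have disjoint supports and $\|h_l\|^2\le Cr^{-4}/J$. Let $\mathbb Q_\iota$ be the uniform mixture over $a$ of the laws $\mathbb P_{f_{\iota,a}}$. Then
$$\mathbb E_{\bar f_\iota}\Big(\frac{d\mathbb Q_\iota}{d\mathbb P_{\bar f_\iota}}\Big)^2=\prod_l\cosh\frac{\|h_l\|^2}{\sigma^2}\le\exp\frac{C}{Jr^8\sigma^4}\le e^{C/\nu^2}.\tag{6.3}$$
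Hence $\operatorname{TV}(\mathbb Q_1,\mathbb Q_{-1})\le C/\nu$.

For large $\nu$, every estimator of $T_\bullet$ therefore has maximum risk at least $b^2/10$ on this family. Under $\mathbb Q_1$, an honest set contains both values of $T_\bullet$ with probability at least $1-2\alpha-C/\nu\ge\frac12$. Its maximum expected squared diameter is at least $b^2/2$.

**Step 4: nearby functions have nearly the same minimizer and minimum.** Fix $f=f_{\iota,a}$. Let $g\in V$ be continuous and convex with $\|g-f\|\le\nu\sigma$, and put $\Delta=g-f$.

No block strictly contains $e$. Every component of $\Delta$ in (F1), except the one indexed by $e$, therefore omits a coordinate of $e$. Grouping components gives
$$\Delta=\Delta_0+\sum_{i\in e}\Delta_i,$$
where $\Delta_0$ depends only on $x_e$, $\Delta_i$ does not depend on $x_i$, and every term has norm at most $\nu\sigma$.

Consider three product subsets of $D$:

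- $O=\{\|\xi-\xi^*\|_\infty\le1/\nu\}$;
- $O'$, obtained from $O$ by replacing the range of $u$ with $U_a$;
- $O''$, obtained from $O'$ by letting $x_2$ range over $[0,1]$.

If any one side indexed by $i\in e$ is deleted from $O$ or $O'$, the product of the remaining side lengths is at least $r^{d-1}\nu^{-s}$. The volume of $O''$ has the same lower bound. By Cauchy–Schwarz,
$$\max\{\operatorname{av}_O|\Delta_i|,\ \operatorname{av}_{O'}|\Delta_i|,\ \operatorname{av}_{O''}|\Delta|\}\le\nu\sigma\,r^{-(d-1)/2}\nu^{s/2}=\nu^{-3}\tag{6.4}$$
for $i\in e$.

On $O''$ both $\phi_a$ and $\chi$ vanish, so $f$ does not depend on $x_2$ there. Consequently $\Delta$ is convex in $x_2$ on $O''$.

Any convex $h$ on $[0,1]$ satisfies $\sup_{[1/4,3/4]}|h|\le20\int_0^1|h|$. The upper bound on $h$ follows from Jensen's inequality. The lower bound follows by averaging $h(x)\ge2h(x+t)-h(x+2t)$ over $t\in[0,\frac18]$. Applying this on each line parallel to the $x_2$-axis in $O''$ gives $\operatorname{av}_{O'}|\Delta|\le20\nu^{-3}$.

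Since $\Delta_0$ does not depend on $u$, we have $\operatorname{av}_O|\Delta_0|=\operatorname{av}_{O'}|\Delta_0|$. Two uses of the triangle inequality and (6.4) now give
$$\operatorname{av}_O|\Delta|\le(20+2d)\nu^{-3}.\tag{6.5}$$

For any continuous convex $g$, put
$$g^\#(\xi)=\nu^2\{g(\xi^*+\xi/\nu)-M(f)\},\qquad\xi\in[-1,1]^s.$$
By (6.2), $f^\#=Q_0$. By (F4), there are a finite set $\Xi\subset(-1,1)^s$ and $\delta_0>0$, depending only on $s$, with this property: a convex function within $\delta_0$ of $Q_0$ on $\Xi$ is within $\frac1{30}$ of $Q_0$ on $[-\frac12,\frac12]^s$. Call $g$ *pinned* if $|g^\#-Q_0|\le\delta_0$ on $\Xi$.

On the boundary of $[-\frac12,\frac12]^s$ we have $Q_0\ge\frac1{12}>\frac2{30}$. A pinned $g\in\mathcal F$ therefore has its minimizer inside the corresponding box, and
$$\|T_\bullet(g)-T_\bullet(f)\|\le\sqrt s/\nu.\tag{6.6}$$
By (6.5), the condition $\|g-f\|\le\nu\sigma$ puts $g^\#$ within $C/\nu$ of $Q_0$ in $L_1$. By (F4), for large $\nu$ every such continuous convex $g\in V$ is pinned, uniformly in $\iota$ and $a$. Hence
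$$\omega_\bullet(\nu\sigma;f)\le s/\nu^2.\tag{6.7}$$

**Step 5: the benchmarks.** We have $\beta_z\le s$ and $\rho_m(\sigma;f)\le\max\{\sigma,\max f-M(f)\}\le\nu^C$. Proposition 2.1, Theorem 3.2 and (3.2) give $\omega_\bullet(\lambda\sigma;f)\le\lambda^2\nu^C$ for $\lambda\ge1$. Together with (6.7), this yields
$$R_\bullet(\sigma;f)\le s\nu^{-2}+\sup_{\lambda>\nu}\lambda^2\nu^C\Phi(-\lambda/2)\le C\nu^{-2}.$$

To bound $L_{\bullet,\alpha}$, we build an honest set tailored to $f$. The continuous convex functions in $V$ that are not pinned are covered by $2|\Xi|$ convex sets, each defined by one inequality $\pm(g^\#-Q_0)(\xi)>\delta_0$. Each set is at distance at least $\nu\sigma$ from $f$. Projecting $f$ onto the closure of the $j$th set gives a unit vector $\zeta_j\in L_2$ with $\langle\zeta_j,g-f\rangle\ge\nu\sigma$ throughout that set.

Let $\mathcal A$ be the event that $\int\zeta_j\,(dY-f\,dx)<\nu\sigma/2$ for all $j$. Then
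$$\mathbb P_f(\mathcal A^c)\le2|\Xi|\Phi(-\nu/2),\qquad \mathbb P_g(\mathcal A)\le\Phi(-\nu/2)\quad\text{if $g$ is not pinned}.$$
On $\mathcal A$, report the ball of radius $\sqrt s/\nu$ about $T_\bullet(f)$. Otherwise report the set of Theorem 3.2 at level $1-\alpha/2$.

By (6.6), the probability of noncoverage is at most $\alpha/2+\Phi(-\nu/2)\le\alpha$ for every $g\in\mathcal F$. The fourth-moment bound in Theorem 3.2 gives
$$L_{\bullet,\alpha}(\sigma;f)\le4s\nu^{-2}+\nu^C\,\mathbb P_f(\mathcal A^c)^{1/2}\le C\nu^{-2}.$$

**Step 6: scaling.** There is $C_2=C_2(s,\ell)$ such that, for large $\nu$, both $1/\sigma$ and all $x$-derivatives of (6.1) of order at most $\ell$ are bounded by $\nu^{C_2}$. Set
$$\gamma=\frac1{8C_2},\qquad\nu=\lceil\varepsilon^{-\gamma}\rceil,\qquad S_\varepsilon=\{(\varepsilon/\sigma)f_{\iota,a}\},\qquad\mu_m=(\varepsilon/\sigma)^2.$$
For small $\varepsilon$, the derivatives of order at most $\ell$ of these functions are bounded by
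$$\varepsilon\nu^{2C_2}\le\varepsilon^{2/3}\le1.\tag{6.8}$$
Multiplying the observation by $\varepsilon/\sigma$ changes the noise level to $\varepsilon$ and multiplies squared errors by $\mu_\bullet$. Since $\nu\varepsilon\ge\varepsilon^{1-\gamma}$ and $C\nu^{-2}\le\varepsilon^\gamma$, Steps 4 and 5 prove (a). Step 3 proves (b). ∎

### 6.4. Proof of Proposition 3.1

The identity holds because $f\in V$. The projection of $\mathbb 1_P/|P|$ onto the functions of $x_e$ is its marginal density $p_e$. By (F1) and (F2),
$$\|H_P\|^2\le\sum_e\|p_e\|^2\le\sum_e\|p_e\|_\infty\le\sum_e\frac{s^k}{|\pi_eP|}.$$
There are at most $s^k$ blocks. ∎

### 6.5. Proof of Theorem 3.1

**Part (a).** The components are the blocks, and $\pi_eK_t(f)=K_t(f_e)$. Hence $\rho_m(\varepsilon;f)=\max_e\rho_m(\varepsilon;f_e)$.

Fix $e$ and let $t=\rho_m(\varepsilon;f_e)$. Choose $z\in K_t(f_e)$ at distance at least $\rho_z(\varepsilon;f_e)/2$ from $Z(f_e)$. Replace $f_e$ by
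$$\max\{f_e,M(f_e)+t\}+\delta\|x_e-z\|^2.$$
At $\delta=0$ the change has norm strictly below $t|K_t(f_e)|^{1/2}=\varepsilon$. For small $\delta>0$ we thus obtain a member of $\mathcal F$ within $\varepsilon$ of $f$. Its minimum is $M(f)+t$, and its minimizer in block $e$ is $z$. Maximizing over the at most $s$ blocks proves (a).

**Part (b), the minimum.** For a block $e$, define the profile
$$p(x_e)=\min\{f(y):y\in D,\ y_e=x_e\}-M(f).$$
It is continuous and convex, satisfies $0\le p\le f-M(f)$, and has $\{p\le t\}=\pi_eK_t(f)$.

Take $t=\rho_m(\varepsilon;f)$ and a block $e$ attaining $\operatorname{sh}(K_t(f))$. Put $\tilde f=f+p$ and $g=f+\max\{p,t\}$. Both belong to $\mathcal F$, and $\tilde f\in\mathcal S(f)$ by (3.1). Since $\|g-\tilde f\|\le\varepsilon$ and $M(g)-M(\tilde f)=t$, the claim follows.

**Part (b), the minimizer.** Choose a component $G$ with $\rho_z(\varepsilon;f_G)^2\ge\beta_z(\varepsilon;f)/s$. We alter only this component. Write $F=f_G-M(f_G)$ and $Z=Z(f_G)$, and set
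$$t=\rho_m(\varepsilon/(20s^2);f_G),\qquad K=K_t(f_G),\qquad d_i=\max_{x\in K}|x_i-Z_i|.$$
The plan is to tie the coordinates together along a tree, so that a perturbation in one block moves all of them.

First, some $z^*\in K$ satisfies $|z_i^*-Z_i|\ge d_i/(4s^2)$ for all $i\in G$. To see this, let $z^{(i)}\in K$ attain $d_i$, and consider
$$Z+s^{-1}\sum_{i\in G}U_i(z^{(i)}-Z)\in K,$$
with independent uniform $U_i\in[0,1]$. Given the other variables, coordinate $i$ is uniform on an interval of length $d_i/s$. It violates the inequality with probability at most $1/(2s)$, so a union bound gives $z^*$.

Put $\xi_i(x)=(x_i-Z_i)/(z_i^*-Z_i)$. Let $e\subset G$ attain the shadow of $K$, let $p$ be the profile of $F$ on $e$, and fix $i_0\in e$. By (3.1),
$$|\xi_i|\le4s^2\max\{1,F/t\},\qquad|\xi_{i_0}|\le4s^2\max\{1,p/t\}.\tag{6.9}$$
Choose a spanning tree $\mathcal T$ of $G$, each of whose edges lies in a block. With $b=1/(6s^2)$, define
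$$\Sigma=2t\sum_{\{i,j\}\in\mathcal T}\Big(|\xi_i-\xi_j|-\frac b{4s}\Big)_+,$$
$$\tilde f=f+\Sigma+10s^2p,\qquad g=f+\Sigma+\max\{10s^2p,\ 2t(1-\xi_{i_0})\}.$$
Every added term is a continuous convex function of one block.

We check that $\tilde f\in\mathcal S(f)$. The terms added to $f$ are nonnegative and vanish at $Z$. For $x'=Z+c_s(x-Z)$, inequality (6.9) and $8s^2c_s\le b/(4s)$ give
$$\Sigma(x')+10s^2p(x')\le(16s^3+10s^2)c_sF(x)\le F(x)/2.$$
With convexity of $f$, this implies (3.3).

By (6.9), $g=\tilde f$ wherever $p\ge t$, and $0\le g-\tilde f\le10s^2t$ elsewhere. Thus $\|g-\tilde f\|\le\varepsilon/2$.

At the point $Z+b(z^*-Z)$, all $\xi_i$ equal $b$. There $\Sigma=0$, $F\le bt$ and $10s^2p\le5t/3\le2t(1-b)$. Hence $\min g\le M(f)+2t-bt$. Any minimizer $z$ of $g$ must then satisfy
$$\xi_{i_0}(z)\ge\frac b2+\frac{\Sigma(z)}{2t}.$$
Along any path in $\mathcal T$, the values $\xi_i(z)$ change by at most $\Sigma(z)/(2t)+b/4$ in total. So $\xi_i(z)\ge b/4$ and $|z_i-Z_i|\ge d_i/(96s^4)$ for all $i\in G$. By (3.2),
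$$\|z-Z(f)\|\ge\frac{\operatorname{diam}K}{192s^4}\ge\frac{\rho_z(\varepsilon;f_G)}{3840s^6}.$$
For small $\delta>0$, the function $g+\delta\|x-z\|^2$ belongs to $\mathcal F$, has minimizer $z$, and lies within $\varepsilon$ of $\tilde f$. ∎

### 6.6. Proof of Theorem 3.2

Fix $f$, and write $K_t=K_t(f)$ and $M=M(f)$. Call a state $(P,\tau)$ *valid* if
$$K_\tau\subset P,\qquad P-P\subset32(K_\tau-K_\tau).$$
Call a step *accurate* if $|X_i-\operatorname{av}_{S_i}f|\le\tau/16$ for all $i$.

**Lemma 6.1.** *An accurate step from a valid state returns a valid state and an interval containing $M$.*

*Proof.* Let $K=K_{\tau/8}$, with centroid $c$, and let $K'=c+\frac12(K-c)$. Validity and (3.1) give $B\subset256(K-K)$. By (F3) and the choice of $\theta$,
$$2\theta B\subset\tfrac12(K-c),\qquad4\theta B\subset\tfrac14(K-K).\tag{6.10}$$

Take $x\in K'\subset P$, and choose $i$ with $x\in y_i+\theta B$. Then $S_i\subset x+2\theta B\subset K$, so $X_i\le M+3\tau/16$. On the other hand, all the statistics are at least $M-\tau/16$. Thus
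$$M-\tau/16\le X_{\hat\imath}\le X_i\le M+3\tau/16.$$
The returned interval therefore contains $M$, and $c_i\in Q$.

It follows that $K'\subset Q+2\theta B$. Taking differences and using (6.10),
$$\tfrac12(K-K)\subset(Q-Q)+\tfrac14(K-K).$$
Subtracting support functions gives $K-K\subset4(Q-Q)$.

By Jensen's inequality, each centroid used to form $Q$ satisfies
$$f(c_i)\le X_{\hat\imath}+\tau/4+\tau/16\le M+\tau/2.$$
So $Q\subset K_{\tau/2}$. By (3.1),
$$K_{\tau/2}-c_{\hat\imath}\subset K_{\tau/2}-K_{\tau/2}\subset4(K-K)\subset16(Q-Q).$$
Hence $K_{\tau/2}\subset P'$, and $P'-P'\subset32(Q-Q)\subset32(K_{\tau/2}-K_{\tau/2})$. ∎

**Probability of an inaccurate step.** Consider a step with $Y^{(j)}$ from a fixed state $(P,\tau)$ satisfying (3.4). Since $\operatorname{sh}(S_i)\ge\theta^k\operatorname{sh}(P)$, Proposition 3.1 gives
$$\operatorname{Var}X_i\le\frac{2^j\varepsilon^2\Gamma}{\operatorname{sh}(P)}\le\frac{2^{-j}\Gamma\tau^2}{A^2}.$$
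The step is therefore inaccurate with probability at most
$$2N\exp\Big(-\frac{2^jA^2}{512\Gamma}\Big)=2N\Big(\frac\alpha{16N}\Big)^{2^j}\le\alpha\,8^{-2^j}.\tag{6.11}$$

**The procedure is well defined.** If $\eta_j\ge\max f-M$, the state $(D,\eta_{j+1})$ is valid and satisfies (3.4). By Lemma 6.1, an accurate step from it returns $(D,\eta_j)$. By (6.11) and the Borel–Cantelli lemma, this almost surely happens for all large $j$.

Starting the recursion at any sufficiently large index thus gives the same sequence. The state entering stage $j$ depends only on copies with index greater than $j$, so (6.11) applies to it conditionally.

**Coverage and size.** Let $\kappa$ be the largest index of an inaccurate active stage, with $\kappa=0$ if there is none. By (6.11),
$$\mathbb P_f(\kappa>0)\le\alpha,\qquad\mathbb E_f16^\kappa\le2.$$

Whatever the data, $\tau_j\sqrt{\operatorname{sh}(P_j)}\le\eta_j$ for all $j$. Indeed, this holds for large $j$ and at inactive stages, while an active stage halves $\tau$ and does not enlarge $P$.

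For $j>\kappa$ the state is valid, so $\tau_j^2\operatorname{sh}(K_{\tau_j})\le\eta_j^2$. By (3.2),
$$\tau_j\le2^jA\rho_m(\varepsilon;f),\qquad\operatorname{diam}P_j\le32\cdot2^jA\rho_z(\varepsilon;f).\tag{6.12}$$

The bodies are nested, so $P_1\cup\{Z(f)\}\subset P_{\kappa+1}$. Also $M\in\bigcap_{j>\kappa}I_j$, so this intersection contains $CI_m$. Its length is at most $\tau_{\kappa+1}$, which is the length of $I_j$ at the least active index $j>\kappa$.

Apply (6.12) with $j=\kappa+1$. The sets $P_1\cup\{Z(f)\}$ and $CI_m\cup\{M\}$ have diameters at most $2^{\kappa+6}A\rho_z$ and $2^{\kappa+6}A\rho_m$, respectively. When $\kappa=0$, we have $Z(f)\in P_1$ and $M\in CI_m$.

Since $A^2\le C\Gamma s^2\log(1/\alpha)$, this proves the result for the minimum. The same bound on $A^2$ holds when the procedure uses $\alpha/s$. For the minimizer, apply the argument to each component. A union bound gives coverage, and Minkowski's inequality applied to the sum of squared diameters gives the moment bound. ∎

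### 6.7. Proofs of Corollary 3.1 and Theorem 1.1

For $g\in\mathcal S(f)$, relation (3.3) gives $\operatorname{sh}(K_t(g))\ge c_s^k\operatorname{sh}(K_t(f))$. It also passes to each component, by projection. With (3.2), this yields
$$\beta_\bullet(\varepsilon;g)\le c_s^{-k}\beta_\bullet(\varepsilon;f).$$
Theorem 3.2 therefore bounds the last two suprema in the corollary from above. Proposition 2.1, Theorem 3.2 and (3.2) give
$$\omega_\bullet(\lambda\varepsilon;g)\lesssim\max\{1,\lambda^2\}\,\beta_\bullet(\varepsilon;g),$$
and hence $R_\bullet(\varepsilon;g)\lesssim\beta_\bullet(\varepsilon;g)$. All the lower bounds follow from Theorem 3.1(b) and Proposition 2.1. This proves the corollary.

If the blocks are disjoint, Theorem 3.2, Theorem 3.1(a) and Proposition 2.1 give statements 2 and 3 of Theorem 1.1.

Conversely, $\mathcal F$ is invariant under multiplication by positive constants. If statement 2 or 3 holds at one noise level, it therefore holds at every noise level with the same $C$. If two blocks intersected, Theorem 2.1 would give $c\le C\varepsilon^\gamma$ for all small $\varepsilon$, which is impossible. ∎

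### 6.8. Proof of Theorem 4.1

Use $\eta_j=9A\,2^j/\sqrt n$, and let $j_0$ be the least $j\ge1$ with $\eta_j\ge2$. Start from the valid state $(P_{j_0},\tau_{j_0})=(D,\eta_{j_0})$, with $I_j=[-1,1]$ for $j\ge j_0$.

Give stage $j<j_0$ its own $\lfloor2^{-j}n\rfloor$ observations. Put $\lambda_0=\log(16N/\alpha)$, and divide them into $\lceil8\cdot2^j\lambda_0\rceil$ equal groups, discarding any remainder. Since $\eta_j<2$, each group is nonempty and has size at least $4^{-j}n/(18\lambda_0)$. Let $X_i$ be a median of the group means of $yH_{S_i}(x)$.

Each group mean is unbiased for $\operatorname{av}_{S_i}f$. Since $\mathbb E(y^2\mid x)\le2$, its variance at an active stage is at most
$$\frac{36\cdot4^j\lambda_0\Gamma}{n\operatorname{sh}(P)}\le\frac{36\lambda_0\Gamma\tau^2}{81A^2}\le\frac14\Big(\frac\tau{16}\Big)^2.$$
By the inequalities of Chebyshev and Hoeffding, the median errs by more than $\tau/16$ with probability at most $\exp(-2^j\lambda_0)$. Thus the bound (6.11) holds again, and the coverage and size argument of Section 6.6 is unchanged.

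For a component $G$, the weights depend only on $x_G$. The same calculation then estimates averages of $f_G$. ∎

### 6.9. Proof of Theorem 4.2

For $f,g\in\mathcal F^1$, the Hellinger affinity of one observation is
$$\int e^{-(f-g)^2/8}\le1-\|f-g\|^2/16.$$
The likelihood ratio test thus has error probabilities at most $\exp(-n\|f-g\|^2/16)$. Separating the cases $\|f-g\|\le\varepsilon^{1-\gamma}$ and $\|f-g\|>\varepsilon^{1-\gamma}$, Theorem 2.1(a) gives, for $f\in S_\varepsilon$ and large $n$,
$$\tilde R_z(n;f)\le\varepsilon^\gamma+s\exp(-\varepsilon^{-2\gamma}/16)\le2n^{-\gamma/2}.$$

For the lower bound, multiply $\bar f_\iota$ and the $h_l$ of Section 6.3 by $\varepsilon/\sigma$, and put $h_a=\sum_la_lh_l$. By (6.8), $|h_a|\le2\varepsilon^{2/3}$. Using $e^x\le1+x+x^2$ for $|x|\le1$, the second moment of the mixture likelihood ratio is
$$\mathbb E_{a,a'}\Big(\int e^{h_ah_{a'}}\Big)^n\le e^{16n\varepsilon^{8/3}}\prod_l\cosh(n\|h_l\|^2).$$
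This tends to one by (6.3). The Kullback–Leibler divergence between the laws under $\bar f_1$ and $\bar f_{-1}$ is $n\|\bar f_1-\bar f_{-1}\|^2/2\le C/\nu^2$.

The total variation distance between the two mixtures therefore tends to zero. Their minimizers differ by at least $b$, so the maximum risk is at least $b^2/10$ for large $n$. ∎

## References

Agarwal, A., Foster, D. P., Hsu, D., Kakade, S. M. and Rakhlin, A. (2013). Stochastic convex optimization with bandit feedback. *SIAM J. Optim.* 23, 213–240.

Akhavan, A., Gogolashvili, D. and Tsybakov, A. B. (2022). Estimating the minimizer and the minimum value of a regression function under passive design. arXiv:2211.16457.

Belitser, E., Ghosal, S. and van Zanten, H. (2012). Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. *Ann. Statist.* 40, 2850–2876.

Cai, T. T., Chen, R. and Zhu, Y. (2023). Estimation and inference for minimizer and minimum of convex functions: Optimality, adaptivity and uncertainty principles. arXiv:2305.00164.

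Cai, T. T. and Low, M. G. (2015). A framework for estimation of convex functions. *Statist. Sinica* 25, 423–456.

Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* 41, 722–750.

Chen, R. (n.d.). Optimal estimation and inference for minimizer and minimum of multivariate additive convex function. Manuscript.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19, 633–667.

Griewank, A. and Toint, Ph. L. (1984). On the existence of convex decompositions of partially separable functions. *Math. Program.* 28, 25–49.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.

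Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Kiefer, J. and Wolfowitz, J. (1952). Stochastic estimation of the maximum of a regression function. *Ann. Math. Statist.* 23, 462–466.

Lin, Y. (2000). Tensor product space ANOVA models. *Ann. Statist.* 28, 734–755.

Nemirovski, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.

Rockafellar, R. T. (1970). *Convex Analysis.* Princeton University Press.

Rogers, C. A. and Shephard, G. C. (1958). Convex bodies associated with a given convex body. *J. London Math. Soc.* 33, 270–281.

Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press.

Stone, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation. *Ann. Statist.* 22, 118–171.
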